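# Honest Confidence Bands for the Budget-Value Curve: Local Minimax Width and an Exact Efficiency Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence bands for the oracle value of a binary treatment as a function of capacity. The model has a binary outcome, $d$ known covariate cells, $n$ independent records, conditional exchangeability, and fixed overlap. With $\rho=d/[n\log(ed)]$, the worst-case estimation error is known to have order $\min\{1,\sqrt\rho\}$.

We construct one band that covers the whole curve in finite samples under every such law, with no margin condition. Its width at budget $b$ is at most of order $n^{-1/2}+\omega_b$, where $\omega_b$ is an explicit modulus of the effect distribution. For $\rho\le1$, no honest interval improves this order throughout a small neighborhood of any given effect distribution with at most $d/2$ atoms, provided that effects stay away from $\pm1$ and the budget stays away from zero.

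We also find the exact constant when cell masses are comparable, cell means are drawn independently from equicontinuous densities with interior support, and $\sqrt n\log n\ll d\ll n/\log n$. At budgets where the effect density at the shadow price is bounded below, the shortest honest interval has asymptotic length $\pi^2B/\log(d^3/n)$, with $B\asymp d/n$ explicit. Two thirds of that length lies below the true value. The same band attains these lengths simultaneously. For such populations and budgets, within the range $n^{2/5}\le d\ll n/\log n$, honest root-$n$ inference is possible exactly when $d=O(\sqrt n\log n)$.

## 1 Introduction

A planner choosing a treatment capacity needs to know the best attainable outcome at each budget, and how precisely the data determine it. The source paper [S] gives the worst-case answer for $d$ covariate cells. The oracle value $V_b$ can be estimated over all budgets $b$ with squared supremum risk of order $\min\{1,\rho\}$, where

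$$\rho=\frac{d}{n\log(ed)}.$$

That rate comes from populations in which many cells are nearly tied at the treatment threshold. A band of width $\sqrt\rho$ charges every study for this possibility, and [S] leaves adaptive simultaneous bands open. We ask how narrow a band can be for the population at hand while remaining *honest*, meaning valid under every law in the model.

Theorems 1 and 2 identify the local order of the width. Let $G$ be the distribution of cell effects $\tau$, and let $D_b(\lambda)$ be the excess of the dual objective at price $\lambda$ over its minimum. For all $n$ and $d$, one honest band has width at most a constant times

$$n^{-1/2}+\omega_b(G),\qquad \omega_b(G)=\inf_{\lambda,t}\Big\{D_b(\lambda)+t\,G(|\tau-\lambda|\le t)+\frac\rho t\Big\}.$$

For $\rho\le1$, the modulus lies between $\rho$ and $2\sqrt\rho$. This width is then locally minimax around every $G$ with at most $d/2$ atoms, for effects bounded away from $\pm1$ and budgets bounded away from zero. The rate in [S] is its worst case. Adaptation is possible because, apart from a root-$n$ term, the dual process can always be estimated in integrated error at the squared rate $\rho$.

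Theorem 3 gives an efficiency bound with its constant. Suppose that cell masses are comparable, that cell means are drawn independently from equicontinuous densities with interior support, and that $\sqrt n\log n\ll d\ll n/\log n$. At budgets where the effect density at the shadow price is bounded below, the best honest interval is, to first order,

$$\Big[V_b-\tfrac23w_b,\ V_b+\tfrac13w_b\Big],\qquad w_b=\frac{\pi^2B}{\log(d^3/n)}.$$

Here $B\asymp d/n$ measures the sampling variance of the cells at the threshold. The lower bound applies to each such population and each single budget. Our band attains it at all these budgets at once, without knowing the population.

The constant has a concrete origin. The data cannot distinguish continuously distributed effects from effects confined to a fine lattice near the threshold. A lattice through the threshold lowers the value by $2w_b/3$, and a lattice shifted by half a step raises it by $w_b/3$.

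Sections 2 and 3 discuss related work and the model. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the constructions and lemmas, and Appendix B proves the theorems.

## 2 Related work

The closest result is the global minimax theorem of [S]. We use its dual identity, and we adapt its pilot-local Jackson estimator and its paired cells. Those methods descend from Lepski et al. [1999], Cai and Low [2011], and Jiao et al. [2018]. Koch et al. [2026, Theorem 2] give a worst-case rate for the unconstrained value in a Gaussian cell model with bounded signals. These are worst-case estimation results. Our criterion is the width of an honest band at a given population.

Luedtke and van der Laan [2016] and Whitehouse et al. [2026] obtain root-$n$ intervals for an optimal value under margin and nuisance-rate conditions. Feng et al. [2026] derive a limit process for constrained allocation with a regular decision boundary. Sverdrup et al. [2025] give pointwise intervals for Qini curves of estimated rules. Here coverage holds in finite samples for the oracle curve, with no condition on near ties.

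Honest intervals often cannot adapt [Low, 1997; Armstrong and Kolesár, 2018]. Shape constraints can restore adaptation [Dümbgen, 2003; Cai et al., 2013], and we apply that idea to the convex dual process. Ignatiadis and Wager [2022] build bias-aware intervals for functionals of a mixing distribution by optimizing over a localized class. Their target is a feature of the prior. Our coverage is for fixed cell parameters, and we determine the optimal width explicitly.

The exact bound uses several classical tools:

- one-sided band-limited approximation, in the tradition of Beurling and Selberg [Vaaler, 1985; Littmann, 2006];
- the Poisson product estimator of an exponential [Beskos et al., 2006];
- the contour analysis of the trapezoidal rule [Trefethen and Weideman, 2014].

That Gaussian noise hides a fine lattice is also well known [Micciancio and Regev, 2007].

## 3 Setup and assumptions

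A record is $(X,A,Y)$, with $X\in[d]$ and $d\ge2$ known. The treatment $A$ and the potential outcomes $Y(0),Y(1)$ are binary. Fix $\epsilon\in(0,1/2)$ and $\alpha\in(0,1/4)$. Constants in $\lesssim$ and $\asymp$ may depend on fixed parameters such as these, but not on $n$ or $d$.

**Assumption 1 (Sampling).** The $n$ records are independent draws from the observed margin of a law $P$.

**Assumption 2 (Identification and overlap).** $Y=Y(A)$ and $(Y(0),Y(1))\perp A\mid X$. In every occupied cell, $e_j=P(A=1\mid X=j)\in[\epsilon,1-\epsilon]$.

Let $\mathcal M_{d,\epsilon}$ be the class of laws satisfying Assumption 2. Write $p_j=P(X=j)$, $\mu_{aj}=E[Y(a)\mid X=j]$, and $\tau_j=\mu_{1j}-\mu_{0j}$. The effect distribution is $G_P=\sum_jp_j\delta_{\tau_j}$.

**Definition 1 (Budget value and dual process).** For $b\in[0,1]$ and $\lambda\in\mathbb R$,

$$V_b(P)=\max\Big\{\sum_jp_j(\mu_{0j}+\pi_j\tau_j):\pi\in[0,1]^d,\ \sum_jp_j\pi_j\le b\Big\},$$

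$$F_P(\lambda)=\sum_jp_j\{\mu_{0j}+(\tau_j-\lambda)_+\}.$$

Linear programming duality gives [S, Proposition 1]

$$V_b(P)=\min_{0\le\lambda\le1}\{b\lambda+F_P(\lambda)\}.\tag{1}$$

The dual excess $D_b(\lambda)=b\lambda+F_P(\lambda)-V_b(P)$ depends on $P$ only through $G_P$.

**Definition 2 (Honesty).** An interval or one-sided bound for $V_b$ is honest if it covers $V_b(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal M_{d,\epsilon}$. A band is honest if this holds simultaneously for all $b\in[0,1]$. Procedures may be randomized.

**Definition 3 (Local modulus).** With $L=\log(ed)$ and $\rho=d/(nL)$, set

$$\omega_b(G)=\inf_{\lambda\in[0,1],\ t\in(0,1]}\Big\{D_b(\lambda)+t\,G(|\tau-\lambda|\le t)+\frac\rho t\Big\}.$$

The next assumption describes the populations at which we compute the exact width. Coverage never requires it.

**Assumption 3 (Regular cell population).** For a fixed $\kappa\in(0,1/2)$, as $n\to\infty$:

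- (Alphabet.) $n^{2/5}\le d=o(n/\log n)$.
- (Design.) Masses and propensities are nonrandom, with $\kappa\le dp_j\le1/\kappa$.
- (Means.) The pairs $(\mu_{0j},\mu_{1j})$ are drawn independently from densities $\gamma_j$ on $\mathbb R^2$. These vanish outside $[\kappa,1-\kappa]^2$ and share a modulus of continuity that does not depend on $j$ or $n$.

Under Assumption 3, probabilities refer to both the draw of $P$ and the sample. The target remains the realized $V_b(P)$.

**Definition 4 (Efficient width).** Under Assumption 3, put

$$v_j(u_0,u_1)=\frac{u_0(1-u_0)}{1-e_j}+\frac{u_1(1-u_1)}{e_j},\qquad \bar\gamma(\lambda)=\sum_jp_j\int\gamma_j(u,u+\lambda)\,du,$$

$$B(\lambda)=\frac1n\sum_j\int v_j(u,u+\lambda)\,\gamma_j(u,u+\lambda)\,du.$$

Let $\bar\lambda_b$ minimize $b\lambda+EF_P(\lambda)$ on $[0,1]$. Call $b$ *regular* if $\bar\gamma(\bar\lambda_b)\ge\kappa$, and set

$$w_b=\frac{\pi^2B(\bar\lambda_b)}{\log(d^3/n)}.$$

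At regular budgets, $w_b\asymp\rho$. The case $\bar\lambda_b=0$ is allowed, so the unconstrained optimal value is included.

## 4 Honest bands for the budget-value curve

Assumptions 1 and 2 are in force throughout. All upper bounds concern the single band $[\underline V_b,\overline V_b]$ of Appendix A.1, whose tuning depends only on $n,d,\epsilon,\alpha$.

**Theorem 1 (Honest adaptive band).** There is $C=C(\epsilon,\alpha)$ with the following property. For all $n\ge1$, $d\ge2$, and $P\in\mathcal M_{d,\epsilon}$, with probability at least $1-\alpha$,

$$\underline V_b\le V_b(P)\le\overline V_b\quad\text{and}\quad\overline V_b-\underline V_b\le C\{n^{-1/2}+\omega_b(G_P)\}\qquad\text{for all }b\in[0,1].$$

For example, let $\rho\le1$ and let $\lambda_b$ be a minimizer in (1). Suppose that $G_P(|\tau-\lambda_b|\le t)\lesssim t^\beta$ at $t=\rho^{1/(2+\beta)}$, for some $\beta\ge0$. Then the width at $b$ is at most of order

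$$n^{-1/2}+\rho^{(1+\beta)/(2+\beta)}.$$

The margin exponent $\beta$ may be unknown and may vary with $b$.

The converse is local in the Wasserstein distance $W_1$.

**Theorem 2 (Local lower bound).** Fix $\kappa\in(0,1/2)$. There are $c,C>0$, depending only on $\kappa$ and $\alpha$, with the following property. Suppose that:

- (Sample and budget.) $\rho\le1$ and $b\in[\kappa,1]$.
- (Effects.) $G$ is any distribution on $[-1+\kappa,1-\kappa]$ with at most $d/2$ atoms.

Then for every honest interval for $V_b$ there is $P\in\mathcal M_{d,\epsilon}$, with $W_1(G_P,G)\le C\omega_b(G)$, under which

$$\Pr\big[\text{length}\ge c\{n^{-1/2}+\omega_b(G)\}\big]\ge1-3\alpha.$$

Theorem 1 matches this order on the whole neighborhood, because

$$\omega_b(G')\le2\omega_b(G)+3W_1(G,G').$$

To see this inequality, note that $D_b$ changes by at most $2W_1$, and that $G'(|\tau-\lambda|\le t/2)\le G(|\tau-\lambda|\le t)+2W_1/t$. The choice $G=\delta_{1/4}$, $b=1/2$ gives the worst-case order $\sqrt\rho$.

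The neighborhood in Theorem 2 includes laws that divide the units near the threshold among many small cells. When masses are comparable and effects are spread continuously, the band is narrower still.

**Theorem 3 (Exact efficiency bound).** Let Assumption 3 hold.

(a) (Attainment.) Uniformly over regular budgets,

$$\max\Big\{\overline V_b-V_b-\tfrac13w_b,\ \ V_b-\underline V_b-\tfrac23w_b\Big\}\le O_p(n^{-1/2})+o_p(\rho).$$

(b) (Converse.) Suppose also that $d/(\sqrt n\log n)\to\infty$. Let $b=b_n$ be regular, and let $T^+$ and $T^-$ be any honest upper and lower bounds for $V_b$. For every $\eta>0$,

$$\liminf_n\Pr\big\{T^+-V_b\ge(1-\eta)\tfrac13w_b\big\}\ge1-\alpha,$$

$$\liminf_n\Pr\big\{V_b-T^-\ge(1-\eta)\tfrac23w_b\big\}\ge1-\alpha.$$

The bounds $T^\pm$ may depend on the masses, the propensities, and the densities $\gamma_j$.

In the range of part (b), $n^{-1/2}=o(\rho)$, so the two parts agree to first order.

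**Corollary 1 (Root-$n$ threshold).** Under Assumption 3, along any sequence of regular budgets, honest intervals of length $O_p(n^{-1/2})$ exist if and only if $d=O(\sqrt n\log n)$.

The band is the intersection of two bands. The first estimates $F_P$ with integrated error of order $\rho$ beyond a uniform root-$n$ term, and retains all convex functions compatible with that guarantee. Convexity turns the integrated bound into $\omega_b$. The second brackets the hinge $(\tau_j-\lambda)_+$ between two band-limited functions and estimates both almost without bias. These functions touch the hinge on the two lattices used in the converse, which is why the constants match.

## 5 Discussion and limitations

Near ties need not be excluded by assumption. The band widens at budgets where they occur and stays narrow elsewhere, and it remains valid when the budget is chosen after seeing the data.

In the setting of Theorem 3(b), the leading width does not depend on $\alpha$. It is also unaffected by simultaneity over budgets, or by knowledge of the propensities. The uncertainty comes from effect distributions that the sample cannot distinguish, much as in a partially identified model.

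### 5.1 Limitations and future work

Theorem 2 is a local minimax statement. It does not exclude a narrower band at an individual law. Theorem 3 does not determine the optimal constant when $d=O(\sqrt n\log n)$, when $d\gtrsim n/\log n$, or when masses are very unequal.

The tuning constants are chosen for the proofs, and the remainders in Theorem 3 vanish slowly. A practical version would need numerically optimized brackets. Unlike the proofs in [S], ours have not been machine-checked.

# Appendices

## A Constructions and supporting estimates

### A.1 The band

The reported band is the intersection of the outputs of Algorithms 1 and 2.

Index $u\in\mathbb R^4$ by $\zeta=(a,y)$, and let $|u|$ be its $\ell_1$ norm. Put $s_a(u)=u_{a0}+u_{a1}$ and $s=s_0+s_1$. Let $\mu_a(u)$ be $u_{a1}/s_a(u)$ truncated to $[-1,2]$, with value zero if $s_a(u)=0$. Define

$$\tau(u)=\mu_1(u)-\mu_0(u),\qquad f_\lambda(u)=s(u)\{\mu_0(u)+(\tau(u)-\lambda)_+\}.$$

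If $q_j$ has coordinates $P(X=j,A=a,Y=y)$, then $F_P(\lambda)=\sum_jf_\lambda(q_j)$. Also $|f_\lambda(u)|\lesssim|u|$ for $\lambda\in[-1,2]$.

**Algorithm 1 (Integrated-error band).** The constants $n_0,H,K_0,c_0,C_*$ are fixed in the proof of Lemma 2.

1. Set $m=n/4$ and draw $M\sim\mathrm{Pois}(2m)$. If $M>n$ or $n<n_0$, set $\hat F=0$ and go to step 5. Otherwise assign the first $M$ records to pilot and evaluation samples by fair coins. Let $\tilde q_j$ and $\hat q_j$ be their count vectors divided by $m$, and let $\tilde p_j=s(\tilde q_j)$.

2. Put $R_j=H\{(\tilde p_j+L/m)L/m\}^{1/2}$ and $o_{\zeta j}=\max\{\tilde q_{\zeta j},R_j\}$. The box of cell $j$ is $\prod_\zeta[o_{\zeta j}-R_j,o_{\zeta j}+R_j]$.

3. Let $K=\max\{K_0,\lfloor c_0L\rfloor\}$. Let the $\xi_\zeta$ be independent, with density proportional to $\{\sin(K\xi/2)/\sin(\xi/2)\}^6$ on $[-\pi,\pi]$. For a point of the box, written $u_\zeta=o_{\zeta j}+R_j\cos\theta_\zeta$, define
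$$u'_\zeta=o_{\zeta j}+R_j\frac{\cos(\theta_\zeta+\xi_\zeta)}{E\cos\xi},\qquad \mathcal J_jf(u)=Ef(u').$$
The density is an even trigonometric polynomial, so $\mathcal J_jf$ is a polynomial of degree at most $3K$ in each coordinate.

4. Let $Z_j(\lambda)$ be the unbiased estimator of $\mathcal J_jf_\lambda(q_j)$ that replaces each power $q_{\zeta j}^k$ by $m^{-k}$ times the $k$th falling factorial of the evaluation count. Set $\hat F=\sum_jZ_j$.

5. Let $\mathcal C$ consist of the convex functions $F$ on $[-1,2]$ with
$$\int_{-1}^2\big(|\hat F-F|-C_*n^{-1/2}\big)_+\,d\lambda\le C_*\rho.\tag{2}$$
Report the infimum and supremum over $\mathcal C$ of $\min_{0\le\lambda\le1}\{b\lambda+F(\lambda)\}$. If $\mathcal C$ is empty, report $[0,1]$.

The second algorithm uses the extremal brackets of the hinge [cf. Littmann, 2006]:

$$\psi^+(z)=\frac{\cos^2\pi z}{\pi^2}\Big\{1+\sum_{k\ge0}\frac z{(z-k-\frac12)^2}\Big\},\qquad \psi^-(z)=\frac{\sin^2\pi z}{\pi^2}\Big\{1+\frac1{2z}+\sum_{k\ge1}\frac z{(z-k)^2}\Big\}.$$

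**Lemma 1 (Hinge brackets).** The functions $\psi^\pm$ are entire of exponential type at most $2\pi$. The gaps $g^\pm(x)=\pm\{\psi^\pm(x)-x_+\}$ satisfy

$$0\le g^\pm\le\tfrac12,\qquad g^\pm(x)\lesssim\frac1{1+x^2},\qquad\int g^+=\frac1{24},\qquad\int g^-=\frac1{12}.$$

*Proof.* Parseval's identity gives $\sum_k|\sin\pi(z-k)/\{\pi(z-k)\}|^2\le e^{2\pi|\mathrm{Im}\,z|}$. Hence $\psi^\pm$ is entire, with $|\psi^\pm(z)|\lesssim(1+|z|)e^{2\pi|\mathrm{Im}\,z|}$.

The identity $\sum_k(x-k)^{-2}=\pi^2/\sin^2\pi x$ shows that the gaps are even and that, for $x>0$,

$$g^+(x)=\frac{\cos^2\pi x}{\pi^2}\Big\{1-\sum_{k\ge0}\frac x{(x+k+\frac12)^2}\Big\},\qquad g^-(x)=\frac{\sin^2\pi x}{\pi^2}\Big\{\frac1{2x}+\sum_{k\ge1}\frac x{(x+k)^2}-1\Big\}.$$

The braces are $x$ times the midpoint and trapezoid errors for $\int_x^\infty t^{-2}dt$. They are therefore nonnegative and $O(x^{-2})$. They are also at most $1$ and $1/(2x)$, respectively. This proves the pointwise bounds.

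By the Paley–Wiener–Schwartz theorem, $\psi^\pm$ has spectrum in $[-2\pi,2\pi]$. Thus $\int g^\pm(x)e^{-itx}dx=\pm t^{-2}$ for $|t|\ge2\pi$. Now $g^+$ vanishes on $\mathbb Z+\frac12$ and $g^-$ vanishes on $\mathbb Z$. Poisson summation gives

$$0=\int g^++\sum_{k\ge1}\frac{(-1)^k}{2\pi^2k^2},\qquad0=\int g^--\sum_{k\ge1}\frac1{2\pi^2k^2}.\qquad\square$$

**Algorithm 2 (Bracketing band).** Set

$$\Lambda=\log(100n/\alpha),\quad\ell_n=\tfrac12\log(d^3/n),\quad\ell=\min\{\Lambda,\max(1,\ell_n-10\log\Lambda)\},\quad Q=2\Lambda^2.$$

1. Let $N_{aj}$ count the records in arm $a$ of cell $j$, and let $\hat p_j=(N_{0j}+N_{1j})/n$. If some $N_{aj}<100\Lambda$, report $[0,1]$ and stop.

2. Use the first $k_{aj}=\lceil N_{aj}/\Lambda+\sqrt{N_{aj}\Lambda}\rceil$ of these records as a pilot, with mean outcome $\tilde\mu_{aj}$. Call the remaining $n_{aj}$ outcomes $Y_{aji}$, with mean $\hat\mu_{aj}$. Let $\tilde\tau_j$ and $\hat\tau_j$ be the corresponding differences between arms. Put
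$$r_{aj}=\sqrt{\Lambda/k_{aj}},\qquad m_{aj}=n_{aj}-3\sqrt{n_{aj}\Lambda},\qquad\bar v_{aj}=\tilde\mu_{aj}(1-\tilde\mu_{aj})+2r_{aj}+1/\Lambda,$$
$$r_j=r_{0j}+r_{1j},\qquad\sigma_j^2=\sum_an_{aj}\bar v_{aj}/m_{aj}^2,\qquad\Delta_j=2\pi\sigma_j/\sqrt\ell.$$

3. Put $\phi^\pm(x)=\psi^\pm(x)-\psi^\mp(x-Q)$ and $\Phi^\pm_{j\lambda}(t)=\Delta_j\phi^\pm((t-\lambda)/\Delta_j)$. With $\partial=d/dt$, define
$$\mathcal D_{aj}=\sum_{k=0}^{n_{aj}}e^{-m_{aj}}\frac{m_{aj}^k}{k!}\prod_{i\le k}\Big\{1+(2a-1)\frac{Y_{aji}-\tilde\mu_{aj}}{m_{aj}}\partial\Big\},\qquad T_j^\pm(\lambda)=(\mathcal D_{1j}\mathcal D_{0j}\Phi^\pm_{j\lambda})(\tilde\tau_j).$$

4. Let $J(\lambda)=\{j:|\tilde\tau_j-\lambda|\le r_j\}$ and $\beta_j=\hat p_j\Delta_j(Q+1)e^{\ell/2}$. Put
$$S(\lambda)=3\Big(\Lambda\sum_{J(\lambda)}\beta_j^2\Big)^{1/2},\qquad S_0=2\Big(\sum_{a,j}\frac{\hat p_j^2}{n_{aj}}\Big)^{1/2}+\frac2{\sqrt n},\qquad z_\alpha=\sqrt{\tfrac12\log(32/\alpha)},$$
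$$F^\pm(\lambda)=\sum_j\hat p_j\big[\hat\mu_{0j}+(\hat\tau_j-\lambda)\mathbf 1\{\tilde\tau_j-r_j>\lambda\}\big]+\sum_{J(\lambda)}\hat p_jT_j^\pm(\lambda)\pm\{z_\alpha S_0+S(\lambda)\}.$$

5. With minima over the grid $\{0,1/n,\dots,1\}$, report
$$\big[\min_\lambda\{b\lambda+F^-(\lambda)\}-1/n,\ \ \min_\lambda\{b\lambda+F^+(\lambda)\}\big].$$

### A.2 Process estimates

The first estimate is the reason adaptation is possible.

**Lemma 2 (Integrated dual error).** The constants in Algorithm 1 can be chosen, depending only on $\epsilon$ and $\alpha$, so that $F_P$ satisfies (2) with probability at least $1-\alpha/2$. This holds for all $n\ge1$, $d\ge2$, and $P\in\mathcal M_{d,\epsilon}$.

*Proof.* **1. Pilot event.** Choose $n_0$ so that $\Pr(M>n)\le\alpha/8$ for $n\ge n_0$. For smaller $n$ the claim holds once $C_*\ge2\sqrt{n_0}$, since $|F_P|\le2$. At a cost of $\alpha/8$ in probability, we may therefore treat all pilot and evaluation counts as independent Poisson variables.

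For large $H\ge1$, Poisson tail bounds and a union bound give $|\tilde q_{\zeta j}-q_{\zeta j}|\le R_j$ for all $\zeta,j$, with probability at least $1-\alpha/8$. Condition on such a pilot. Then $q_j$ lies in its box, and $R_j^2\lesssim(p_j+L/n)L/n$.

**2. A Taylor bound.** Call $u\ge0$ *balanced* if $s_a(u)\ge\epsilon s(u)/2>0$ for both arms. For such $u$, write

$$\nabla f_\lambda(u)=\nabla(s\mu_0)(u)+\mathbf 1\{\tau(u)>\lambda\}\nabla(s\tau-\lambda s)(u).$$

This vector is bounded. For all $v\in\mathbb R^4$ and $\lambda\in[-1,2]$,

$$|f_\lambda(v)-f_\lambda(u)-\nabla f_\lambda(u)\cdot(v-u)|\lesssim\frac{|v-u|^2}{s(u)}+|v-u|\,\mathbf 1\Big\{|\lambda-\tau(u)|\le\frac{C|v-u|}{s(u)}\Big\}.\tag{3}$$

If $|v-u|>\epsilon s(u)/8$, the left side is $O(|v-u|)$ and the first term suffices. Otherwise truncation is inactive on the segment from $u$ to $v$. On that segment, the Hessians of $s\mu_0$ and $s\tau$, and the gradient of $\tau$, are $O(1/s(u))$. The hinge changes branch only if $\lambda$ lies between $\tau(u)$ and $\tau(v)$. The change costs at most $s(v)|\tau(v)-\lambda|\lesssim|v-u|$. This proves (3).

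**3. Bias.** The kernel satisfies $E\xi^2\lesssim K^{-2}$ and $E\xi^4\lesssim K^{-4}$ [DeVore and Lorentz, 1993, Chapter 7]. Choose $K_0$ so that $E\cos\xi\ge1/2$. Drop the index $j$. By symmetry, $Eq'=q$. Also

$$|q'_\zeta-q_\zeta|\lesssim R(|\xi_\zeta\sin\theta_\zeta|+\xi_\zeta^2+K^{-2}).$$

The quantity $R^2\sin^2\theta_\zeta$ is the product of the distances from $q_\zeta$ to the ends of its interval. Because the box lies in the nonnegative orthant, this product is at most $2R\min(p,2R)\lesssim pL/n$. Since $K\asymp L$,

$$E|q'-q|^2\lesssim\frac p{nL}+\frac1{(nL)^2}.$$

If $p\ge1/(nL)$, apply (3) with $u=q$ and $v=q'$. The linear term has mean zero, and the right side integrates over $\lambda$ to $O(|q'-q|^2/p)$. If $p<1/(nL)$, use $|f_\lambda(u)|\lesssim|u|$. In both cases,

$$\int_{-1}^2|\mathcal J_jf_\lambda(q_j)-f_\lambda(q_j)|\,d\lambda\lesssim\frac1{nL}.\tag{4}$$

**4. Polynomial estimation.** The factorial estimator of $(q_\zeta-o_\zeta)^k$ has second moment

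$$\sum_{i\le k}\binom ki^2i!\,(q_\zeta/m)^i(q_\zeta-o_\zeta)^{2k-2i}\le R^{2k}(1+2k/L)^k.$$

Here we used $q_\zeta\le\tilde p+R\le2mR^2/L$.

Consider a polynomial of coordinate degree at most $3K$ that is bounded by $U$ on the box. By Chebyshev expansion, its coefficients in the variables $(u_\zeta-o_\zeta)/R$ have absolute sum at most $e^{CK}U$. Its unbiased estimator therefore has second moment at most $e^{C'K}U^2$, with $C'$ numerical for $c_0\le1$. Choose $c_0$ so that $e^{C'K}\lesssim d^{1/4}$.

**5. Fluctuations.** Call a cell *large* if $\tilde p_j\ge16R_j/\epsilon$. In a large cell, $\tilde q_j$ is balanced, $\tilde p_j\le2p_j$, and $R_j^2\asymp\tilde p_jL/n$. In any other cell, $|f_\lambda|\lesssim L/n$ at every point used by $\mathcal J_j$. Write

$$Z_j(\lambda)-EZ_j(\lambda)=\mathbf 1\{j\text{ large}\}\,\nabla f_\lambda(\tilde q_j)\cdot(\hat q_j-q_j)+W_j(\lambda).$$

The operator $\mathcal J_j$ reproduces affine functions. Step 4 and (3), with $u=\tilde q_j$, thus give

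$$EW_j(\lambda)^2\lesssim d^{1/4}\Big[\frac{L^2}{n^2}+R_j^2\,\mathbf 1\{j\text{ large},\ |\lambda-\tau(\tilde q_j)|\le CR_j/\tilde p_j\}\Big].$$

The $W_j$ are centered and independent, and $\sum_j\sqrt{p_j}\le\sqrt d$. Hence

$$\int_{-1}^2E\Big(\sum_jW_j\Big)^2d\lambda\lesssim d^{1/4}\{dL^2/n^2+(L/n)^{3/2}\sqrt d\}.$$

Apply $(|x|-t)_+\le x^2/t$ with $t=n^{-1/2}+\rho$:

$$E\int_{-1}^2\Big(\Big|\sum_jW_j\Big|-n^{-1/2}-\rho\Big)_+d\lambda\lesssim\frac{d^{1/4}(L^3+L^{3/2}\sqrt d)}n\lesssim\rho.\tag{5}$$

Finally, order the large cells by $\tau(\tilde q_j)$. The sum of the linear terms is then a bounded combination of partial sums of independent centered variables, with total variance $O(1/n)$. By Doob's inequality, its supremum over $\lambda$ has second moment $O(1/n)$.

Combine this with (4), (5), and Markov's inequality. For large $C_*$, (2) fails with conditional probability at most $\alpha/4$. $\square$

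Convexity converts integrated error into error at each budget.

**Lemma 3 (From integrated to local error).** Let $F$ be convex on $[-1,2]$, and suppose that $\int_{-1}^2(|F-F_P|-e)_+\,d\lambda\le R$ for some $e,R\ge0$. Then, for all $b,\lambda_0\in[0,1]$ and $t\in(0,1]$,

$$\Big|\min_{0\le\lambda\le1}\{b\lambda+F(\lambda)\}-V_b(P)\Big|\le45w,$$

where $w=e+D_b(\lambda_0)+tG_P(|\tau-\lambda_0|\le t)+R/t$.

*Proof.* Every interval of length $t/8$ contains a *good* point, meaning one where $|F-F_P|\le8w$. Let $a$ be an affine function supporting $F_P$ at $\lambda_0$. Then $0\le F_P-a\le w$ on $[\lambda_0-t,\lambda_0+t]$.

Put $f=F-a$. Good points near the two ends of that interval, together with convexity, give $f\le9w$ within distance $3t/4$ of $\lambda_0$. If $|\lambda-\lambda_0|\le t/2$, take a good point in $[\lambda,\lambda+t/8]$. For some $\theta\ge1/2$,

$$-8w\le\theta f(\lambda)+(1-\theta)f(\lambda+t/4).$$

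So $f(\lambda)\ge-25w$, and $|F-F_P|\le28w$ within distance $t/2$ of $\lambda_0$.

Let $D(\lambda)=b\lambda+F(\lambda)-V_b(P)$. We have shown that $D(\lambda_0)\le29w$, and that $D\ge-28w$ at points of $[0,1]$ within $t/2$ of $\lambda_0$.

For any other $\lambda\in[0,1]$, the half of the segment from $\lambda_0$ to $\lambda$ that is nearer to $\lambda$ contains a good point. There $D\ge-8w$. Hence $-8w\le\theta D(\lambda)+29(1-\theta)w$ for some $\theta\ge1/2$, which gives $D(\lambda)\ge-45w$. $\square$

For Algorithm 2, put $x_j=(\tau_j-\lambda)/\Delta_j$ and define the total bracketing gap

$$\Gamma^\pm(\lambda)=\sum_{J(\lambda)}\hat p_j\Delta_j\{g^\pm(x_j)+g^\mp(x_j-Q)\}\ge0.$$

**Lemma 4 (Bracket error).** For each $P\in\mathcal M_{d,\epsilon}$ there is a variable $Z\ge0$, with $\Pr(Z>z)\le8e^{-2z^2}$ for all $z>0$, such that the following holds outside an event of probability at most $12ne^{-2\Lambda}$. Either Algorithm 2 stops at step 1, or, for both signs and all grid points,

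$$\big|\pm(F^\pm-F_P)(\lambda)-\Gamma^\pm(\lambda)-z_\alpha S_0-S(\lambda)\big|\le ZS_0+S(\lambda).$$

*Proof.* **1. Pilot event.** Condition on all $(X_i,A_i)$, and suppose that the algorithm continues. Since $\Lambda>5$, we have $2d\le n$, $k_{aj}\le n_{aj}$, $m_{aj}\ge n_{aj}/2$, and $r_{aj}\le1$. Moreover $r_{aj}\le\Lambda/\sqrt{N_{aj}}$ and $\sigma_j^2\ge1/(\Lambda N_{aj})$, so $r_j\le2\Lambda^{3/2}\sigma_j$.

By Hoeffding's inequality, all $|\tilde\mu_{aj}-\mu_{aj}|\le r_{aj}$, except with probability $2ne^{-2\Lambda}$. Condition on such pilots.

Outside $J(\lambda)$, the pilot identifies the sign of $\tau_j-\lambda$. Inside it, $|x_j|\le2r_j/\Delta_j\le Q/2$. Therefore

$$\sum_{J(\lambda)}\hat p_j\Phi^\pm_{j\lambda}(\tau_j)=\sum_{J(\lambda)}\hat p_j(\tau_j-\lambda)_+\pm\Gamma^\pm(\lambda).\tag{6}$$

**2. Operator bounds.** Drop $j$, and put $R=\sqrt\ell/\sigma$. Work with real entire functions of type at most $R$ that are bounded on $\mathbb R$, in the supremum norm. They satisfy

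$$f'^2+R^2f^2\le R^2\|f\|^2$$

[Duffin and Schaeffer, 1937]. Consequently $\|1+t\partial\|\le(1+t^2R^2)^{1/2}$ for real $t$. By Lemma 1, $\Phi=\Phi^\pm_{j\lambda}$ belongs to this space, and $\|\Phi\|\le\Delta(Q+1)$. Thus

$$|T|^2\le\|\Phi\|^2\prod_{a,i}\{1+R^2(Y_{ai}-\tilde\mu_a)^2/m_a^2\}.\tag{7}$$

For binary $Y$, we have $(Y-c)^2=c(1-c)+(1-2c)(Y-c)$. Hence $E(Y_{ai}-\tilde\mu_a)^2\le\bar v_a$, and (7) gives $E(\hat pT)^2\le\beta^2$.

Let $\mathcal E$ be the event that $|\hat\mu_a-\mu_a|\le r_a$ in both arms. It fails with probability at most $4e^{-2\Lambda}$. On $\mathcal E$ we have $\sum_i(Y_{ai}-\tilde\mu_a)^2\le n_a\bar v_a$, and so $|\hat pT|\le\beta$.

**3. Bias.** With $\delta=(2a-1)(\mu_a-\tilde\mu_a)$,

$$E\mathcal D_a=\sum_{k\le n_a}e^{-m_a}\frac{m_a^k}{k!}(1+\delta\partial/m_a)^k.$$

The untruncated series is $e^{\delta\partial}$, which is translation by $\delta$. By Cauchy–Schwarz, the omitted tail has norm at most

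$$\Pr\{\mathrm{Pois}(m_a)>n_a\}^{1/2}\exp\{\delta^2R^2/(2m_a)\}\le e^{-9\Lambda/4+\ell/4}\le e^{-2\Lambda}.$$

Here we used $m_a\sigma^2\ge\bar v_a\ge2\delta^2$.

The arms are independent, so $|ET-\Phi(\tau)|\le3e^{-2\Lambda}\|\Phi\|$. Combining this with step 2 and Cauchy–Schwarz,

$$|E[\hat pT\mathbf 1_{\mathcal E}]-\hat p\Phi(\tau)|\le3e^{-\Lambda}\beta.$$

These biases sum to at most $(\sum_{J(\lambda)}\beta_j^2)^{1/2}$.

**4. Concentration.** Apply Hoeffding's inequality to the independent variables $\hat p_jT_j^\pm\mathbf 1_{\mathcal E_j}$. Take a union bound over the signs, the grid, and the events $\mathcal E_j$. Except with probability $10ne^{-2\Lambda}$,

$$\Big|\sum_{J(\lambda)}\hat p_j\{T_j^\pm(\lambda)-\Phi^\pm_{j\lambda}(\tau_j)\}\Big|\le S(\lambda).$$

**5. Linear terms.** By (6), the remaining errors are

$$\sum_j\hat p_j(\hat\mu_{0j}-\mu_{0j}),\qquad\sum_j\hat p_j(\hat\tau_j-\tau_j)\mathbf 1\{\tilde\tau_j-r_j>\lambda\},$$

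$$\sum_j(\hat p_j-p_j)\mu_{0j},\qquad\int_\lambda^1\sum_j(\hat p_j-p_j)\mathbf 1\{\tau_j>t\}\,dt.$$

The first two are bounded, uniformly in $\lambda$, by $z(\sum\hat p_j^2/n_{aj})^{1/2}$. This follows from Hoeffding's maximal inequality, with the cells ordered by $\tilde\tau_j-r_j$. The last two are bounded by $z/\sqrt n$. This follows, unconditionally, from Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990].

Each of the four bounds fails with probability at most $2e^{-2z^2}$. Let $ZS_0$ be the sum of the four suprema, with $Z=0$ if the algorithm stops. $\square$

### A.3 Least favorable priors

Theorem 2 needs moment-matched priors whose spread is no larger than the separation they create.

**Lemma 5 (Concentrated moment matching).** Suppose that $L\ge1$ and $\nu L\ge c'>0$. Let $c_1$ be a sufficiently small constant, depending on $c'$, and put $\delta=c_1\sqrt{\nu/L}$. There are nonnegative variables $U^0,U^1$ with equal means such that

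$$E|U^i-\nu|\le\delta,\qquad|U^i-\nu|\lesssim L^2\delta,\qquad E|U^1-\nu|-E|U^0-\nu|\ge\delta/6.$$

The Poisson mixtures with random means $U^0$ and $U^1$ are within $e^{-4L}$ in total variation.

*Proof.* Put $a=\nu+L$, $M=\sqrt{aL}$, $I=[a-M,a+M]\subset[0,\infty)$, and $K=\lceil8L\rceil$. The distances from $\nu$ to the ends of $I$ are $M\mp L$, with product $\nu L$. For small $c_1$, we have $\delta\le(M-L)/2$ and $M\lesssim L^2\delta$.

Suppose that a polynomial $p$ of degree at most $K$ satisfies

$$\big|p(u)-|u-\nu|\big|\le(\delta+|u-\nu|)/6\quad\text{on }I.$$

Then the polynomial $r(u)=\{p(u)-p(\nu)\}/(u-\nu)$ is within $1/2$ of $\mathrm{sgn}(u-\nu)$ whenever $|u-\nu|\ge\delta$.

On $[\nu-\delta,\nu+\delta]$, Bernstein's inequality gives $|r'|\le2K\|r\|_I/\sqrt{\nu L}$. For $c_1\le1/144$, the oscillation of $r$ there is thus at most $\|r\|_I/4$. It follows that $\|r\|_I\le2$, so the oscillation is at most $1/2$. This contradicts $r(\nu+\delta)-r(\nu-\delta)\ge1$.

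By Hahn–Banach duality in the weighted supremum norm, some signed measure $\mu$ on $I$ annihilates polynomials of degree at most $K$ and satisfies

$$\int(\delta+|u-\nu|)\,d|\mu|=\delta,\qquad\int|u-\nu|\,d\mu\ge\delta/6.$$

Its negative and positive parts have equal mass, at most $1/2$. Complete them to the laws of $U^0$ and $U^1$ with a common atom at $\nu$.

Relative to $\mathrm{Pois}(a)$, the likelihood ratios at $u$ and $u'$ have inner product $\exp\{(u-a)(u'-a)/a\}$. Expand this exponential and use the matching moments. The total variation distance is at most

$$\Big(\sum_{k>K}L^k/k!\Big)^{1/2}\le(e/8)^{K/2}\le e^{-4L}.\qquad\square$$

The exact bound needs the sharp spacing at which a lattice becomes undetectable.

**Lemma 6 (Undetectable lattices).** Let $P_x$ be the law of independent Poisson counts with means $\nu_i(1+a_ix)$, where the $a_i$ are uniformly bounded. Put $\sigma^{-2}=\sum_i\nu_ia_i^2$. Fix $T\ge2$, and let $\ell\to\infty$ with $\sigma^2\ell\to0$.

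Set $\Delta=2\pi\sigma/\sqrt\ell$, and let $x_0$ be the first point of $\Delta(\mathbb Z+\frac14)$ above $2T\sigma\sqrt\ell$. Let $\varphi$ be the $N(0,T^2\sigma^2)$ density. On $[-x_0,x_0]$, define three probability laws with weights proportional to $\varphi$: a continuous law $\pi^0$, a law $\pi^-$ on $\Delta\mathbb Z$, and a law $\pi^+$ on $\Delta(\mathbb Z+\frac12)$.

With $c_+=1/24$, $c_-=-1/12$, and $\mathsf H$ the Hellinger distance,

$$\mathsf H^2\Big(\int P_x\,d\pi^\pm,\int P_x\,d\pi^0\Big)\lesssim e^{-(1-2/T^2)\ell},\tag{8}$$

$$\int x_+\,d(\pi^\pm-\pi^0)=\{c_\pm+o(1)\}\Delta^2\varphi(0).\tag{9}$$

*Proof.* **1. Complex likelihoods.** For each count vector $y$, $P_z(y)$ is entire in $z$. Summing the Poisson series gives

$$\sum_y\frac{|P_{x+it}(y)|^2}{P_x(y)}=e^{t^2I(x)},\qquad I(x)=\sum_i\frac{\nu_ia_i^2}{1+a_ix}.\tag{10}$$

Since $x_0\to0$, eventually $\sigma^2I(x)\le1+T^{-2}$ on $[-x_0,x_0]$.

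**2. Contour formula.** Let the lattice be $s+\Delta\mathbb Z$, with points $x_k$ in $[-x_0,x_0]$. Put

$$q(y)=\int_{-x_0}^{x_0}\varphi(x)P_x(y)\,dx,\qquad q'(y)=\Delta\sum_k\varphi(x_k)P_{x_k}(y).$$

Take $t=\sigma\sqrt\ell$. Integrate $\varphi(z)P_z(y)\cot\{\pi(z-s)/\Delta\}/(2i)$ around the rectangle with corners $\pm x_0\pm it$. With $\zeta=e^{2\pi i(z-s)/\Delta}$, the residue theorem gives

$$q'(y)-q(y)=\int_{\text{upper half}}\varphi(z)P_z(y)\frac{\zeta}{\zeta-1}\,dz+\int_{\text{lower half}}\varphi(z)P_z(y)\frac{1}{\zeta-1}\,dz.$$

On the horizontal sides, the last factors are at most $2e^{-\ell}$ in modulus. On the vertical sides, $\zeta$ is purely imaginary, so they are at most one. Let $R_1(y)$ and $R_2(y)$ be the horizontal and vertical contributions.

**3. Hellinger bound.** On the rectangle, $|\varphi(z)|\le\varphi(\mathrm{Re}\,z)e^{\ell/(2T^2)}$. Cauchy–Schwarz and (10) give

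$$\sum_y\frac{|R_1(y)|^2}{q(y)}\le16e^{-2\ell+\ell/T^2}\int_{-x_0}^{x_0}\varphi(x)e^{t^2I(x)}dx\le16e^{-(1-2/T^2)\ell},$$

$$\sum_y|R_2(y)|\le4t\,\varphi(x_0)\,e^{\ell/2+\ell/T^2}\lesssim e^{-\ell}.$$

By considering which of $|R_1|$ and $|R_2|$ is larger,

$$(\sqrt{q'}-\sqrt q)^2\le4|R_1|^2/q+2|R_2|.$$

Since $\sum q=1-O(e^{-2\ell})$, normalization proves (8). It also follows that $\sum q'=1+O(e^{-\ell/4})$.

**4. Hinge expectation.** Apply the Euler–Maclaurin formula to $f(x)=x\varphi(x)$ on $[0,\infty)$. The lattice sum, weighted by $\Delta$, minus the integral equals

$$c_\pm\Delta^2f'(0)+O\Big(\Delta^3\int|f'''|\Big)=\{c_\pm+O(\ell^{-1/2})\}\Delta^2\varphi(0).$$

Truncation and normalization contribute $O(\sigma e^{-\ell/4})$. This is negligible against $\Delta^2\varphi(0)\asymp\sigma/\ell$. $\square$

## B Proofs of the main results

### Proof of Theorem 1

By Lemma 2, $F_P\in\mathcal C$ with probability at least $1-\alpha/2$. On that event the first band covers the curve, by (1). Every $F\in\mathcal C$ then satisfies the hypothesis of Lemma 3 with $e=2C_*n^{-1/2}$ and $R=2C_*\rho$. Taking the infimum over $\lambda_0$ and $t$ gives the stated width.

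The second band covers trivially if Algorithm 2 stops at step 1. Otherwise Lemma 4 gives $F^-\le F_P\le F^+$ on the grid, except on an event of probability at most

$$8e^{-2z_\alpha^2}+12ne^{-2\Lambda}\le\alpha/2.$$

The objective in (1) is 1-Lipschitz, so its minimum over the grid lies in $[V_b,V_b+1/n]$. Thus the second band also covers the curve. The intersection has the stated coverage and width. $\square$

### Proof of Theorem 2

All laws constructed below have propensity $1/2$. Unless stated otherwise, a cell with effect $\tau$ has means $\mu_0=(1-\tau)/2$ and $\mu_1=(1+\tau)/2$. Write $\omega=\omega_b(G)$, so that $\rho\le\omega\le2\sqrt\rho$. It suffices to prove the lower bounds $cn^{-1/2}$ and $c\omega$ separately.

**1. The parametric term.** Take the law with effect distribution $G$, and form a second law by adding $c/\sqrt n$ to every mean. For small $c$, the two sample laws are within $\alpha$ in total variation. Under the first law, an honest interval therefore contains both values with probability at least $1-3\alpha$.

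For bounded $d$ we have $\omega\lesssim n^{-1/2}$, and the proof is complete. From now on $d$ is large, and $o(1)$ terms are uniform as $d\to\infty$. Note that $n\ge d/L\to\infty$.

**2. Mass near the threshold.** Put

$$s=8\rho/\omega,\qquad q=\frac{\kappa\omega}{4s}=\frac{\kappa\omega^2}{32\rho}\in\Big[\frac{\kappa\rho}{32},\frac\kappa8\Big].$$

Let $\lambda_b$ minimize $D_b$ on $[0,1]$. Then $G(\tau>\lambda_b)\le b$, and $G(\tau\ge\lambda_b)\ge b$ if $\lambda_b>0$. We claim:

- (i) $G(\tau>\lambda_b+2s)\le b-q$.
- (ii) $G(\tau\ge\lambda_b-2s)\ge b+q$ if $\lambda_b\ge s$.
- (iii) $G(|\tau-\lambda_b|\le s)\ge2q$.

If (i) fails, then $\lambda_b+2s<1$. Both the slope of $D_b$ on $(\lambda_b,\lambda_b+2s)$ and the mass of that interval are then below $q$. Taking $\lambda=\lambda_b+s$ and $t=s/2$ in Definition 3 gives

$$\omega\le\tfrac32qs+2\rho/s<\omega,$$

a contradiction. The mirror argument proves (ii). For (iii), take $\lambda=\lambda_b$ and $t=s/2$ when $s\le2$. The claim is immediate when $s>2$.

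Rank the population on $[0,1]$ by decreasing effect, splitting atoms as needed. Choose a price $\lambda_*$ and a group of mass $2q$ as follows.

- If $G(\tau>0)\ge b+q$, then $\lambda_b>0$. Let $\lambda_*=\lambda_b$, and take the units with ranks between $b-q$ and $b+q$.
- Otherwise (ii) implies $\lambda_b\le2s$. Let $\lambda_*=0$. Take the units with positive effect and rank beyond $b-q$, and enlarge this group to mass $2q$ using (iii).

In both cases, the effects in the group lie within $4s$ of $\lambda_*$, and $\lambda_*\le1-\kappa$. The other units have mass at most $b-q$ above $\lambda_*$. If $\lambda_*>0$, they have mass at least $b-q$ at or above $\lambda_*$.

**3. Two priors.** Let $k=\lfloor d/5\rfloor$ and $\nu=nq/k$, so that $\nu L\ge\kappa/7$. Draw $U_1,\dots,U_k$ independently from one of the two laws in Lemma 5.

Replace the group by one cell of weight $q$ and effect $\lambda_*$, together with $k$ pairs of cells. The cells of pair $i$ each have weight $(U_i+\nu)/(4n)$, and their effects are

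$$\lambda_*\pm\kappa\frac{U_i-\nu}{U_i+\nu}.$$

At most $d$ cells are used. Define

$$\Sigma_1=\frac1{2n}\sum_i(U_i-\nu),\qquad\Sigma_2=\frac1{2n}\sum_i|U_i-\nu|,\qquad\chi=\frac{k\delta}{2n}\asymp\sqrt{q\rho}\asymp\omega.$$

The total weight is $1+\Sigma_1\ge3/4$. Normalizing gives a law $P\in\mathcal M_{d,\epsilon}$. Choose $c_1$ in Lemma 5 small enough that $\chi\le q/16$.

**4. Separation.** Both $\Sigma_1$ and $\Sigma_2$ have variance $O(\chi^2L^2/k)=o(\chi^2)$. With probability $1-o(1)$, therefore, $|\Sigma_1|\le\Sigma_2\le2\chi\le q/8$. On this event,

$$W_1(G_P,G)\lesssim qs+\chi\lesssim\omega.$$

The paired cells are symmetric about $\lambda_*$. So the weight above $\lambda_*$ is at most

$$b-q+(q+\Sigma_1)/2\le b(1+\Sigma_1).$$

If $\lambda_*>0$, the weight at or above it is at least $b+(q+\Sigma_1)/2\ge b(1+\Sigma_1)$. Thus $\lambda_*$ attains the minimum in (1). For a bounded nonrandom $C_0$,

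$$V_b(P)=b\lambda_*+\frac{C_0+(1-\lambda_*)\Sigma_1/2+\kappa\Sigma_2/2}{1+\Sigma_1}.$$

The two priors give $\Sigma_1$ the same mean, while the means of $\Sigma_2$ differ by at least $\chi/6$. Hence $V_b(P)$ concentrates, within $o(\chi)$, around two numbers separated by a constant multiple of $\chi$.

**5. Indistinguishability.** Observe a Poisson sample whose intensity is $2n$ times the unnormalized weights. It contains at least $n$ records with probability $1-o(1)$, so it can simulate the actual sample.

The eight counts of pair $i$ have means that are affine in $U_i$. The intercepts and slopes are nonnegative, and the slopes sum to one. These counts can therefore be simulated from a single $\mathrm{Pois}(U_i)$ count. By Lemma 5, the two sample mixtures are within $ke^{-4L}+o(1)=o(1)$ in total variation.

Under the first prior, an honest interval consequently has length at least $c\chi$ with probability at least $1-2\alpha-o(1)$. That prior gives the stated neighborhood probability $1-o(1)$. Some $P$ in the neighborhood therefore satisfies the conclusion. $\square$

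### Proof of Theorem 3(a)

Put $h=\sqrt{d/n}$. Then $\rho\asymp h^2/\Lambda$, $h^2\Lambda\to0$, and $e^{\ell_n}=dh\ge n^{1/10}$. For large $n$, $\ell=\ell_n-10\log\Lambda\sim\ell_n$. It suffices to bound the band from Algorithm 2.

**1. Cell scales.** By Chernoff's bound and the pilot event, the following holds with probability tending to one, uniformly in $j$. Each $N_{aj}$ is $1+o(1)$ times its mean, so the algorithm does not stop. Moreover,

$$\sigma_j^2=\{1+o(1)\}\frac{v_j(\mu_{0j},\mu_{1j})}{np_j},\qquad2r_j\le\delta_n,$$

where $\delta_n$ is nonrandom, $\delta_n\to0$, and $\delta_n\lesssim\Lambda h$.

Every cell in $J(\lambda)$ has $|\tau_j-\lambda|\le\delta_n$. The densities $\gamma_j$ are uniformly bounded, so a second Chernoff bound gives $|J(\lambda)|\lesssim\Lambda dh$ at all grid points. Consequently,

$$S(\lambda)\lesssim\Lambda^{5/2}(\Lambda dh)^{1/2}\frac hd\,e^{\ell/2}=\frac{h^2}{\Lambda^2}=o(\rho),\qquad S_0\lesssim n^{-1/2}.$$

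The terms $g^\mp(x_j-Q)$ contribute $O(\Lambda h^2/Q^2)=o(\rho)$ to $\Gamma^\pm$.

**2. The main gap.** For $\eta\in(0,1/2)$, put

$$g^\pm_\eta(x)=\sup_{|s-1|\le\eta}s\,g^\pm(x/s).$$

By Lemma 1 and dominated convergence, $\int g_\eta^\pm\to\int g^\pm$ as $\eta\to0$. For cells with $|\tau_j-\lambda|\le\delta_n$, define

$$\Delta_j^\circ=2\pi\Big\{\frac{v_j(\mu_{0j},\mu_{0j}+\lambda)}{np_j\ell_n}\Big\}^{1/2},\qquad\xi_j=p_j\Delta_j^\circ\,g^\pm_\eta\Big(\frac{\tau_j-\lambda}{\Delta_j^\circ}\Big).$$

Set $\xi_j=0$ for the other cells. By step 1, $\Gamma^\pm(\lambda)\le\{1+o(1)\}\sum_j\xi_j+o(\rho)$.

To compute the mean, integrate first over $\tau_j$ with $\mu_{0j}$ fixed. Equicontinuity gives, uniformly in $\lambda$,

$$E\sum_j\xi_j\le\frac{4\pi^2B(\lambda)}{\ell_n}\int g_\eta^\pm+o(\rho).$$

The $\xi_j$ are independent and lie in $[0,Ch/d]$. By Bernstein's inequality, their sum exceeds its mean by $\eta\rho$ with probability at most $\exp(-c_\eta dh/\Lambda)$.

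Take a union bound over the grid, let $\eta\to0$, and apply Lemmas 1 and 4. Uniformly on the grid, $|F^\pm-F_P|=o_p(1)$. In addition, with a remainder $\mathcal R_n=O_p(n^{-1/2})+o_p(\rho)$,

$$F^+(\lambda)-F_P(\lambda)\le\frac{\pi^2B(\lambda)}{6\ell_n}+\mathcal R_n,\qquad F_P(\lambda)-F^-(\lambda)\le\frac{\pi^2B(\lambda)}{3\ell_n}+\mathcal R_n.\tag{11}$$

**3. Passage to budgets.** The second derivative of $EF_P$ is $\bar\gamma$, which is equicontinuous. For regular $b$, it follows that

$$b(\lambda-\bar\lambda_b)+EF_P(\lambda)-EF_P(\bar\lambda_b)\ge c(\lambda-\bar\lambda_b)^2,\qquad\lambda\in[0,1].\tag{12}$$

Also $\sup_{[0,1]}|F_P-EF_P|=o_p(1)$, because $F_P$ is 1-Lipschitz and has pointwise variance $O(1/d)$. Hence the grid minimizers of $b\lambda+F_P$ and of $b\lambda+F^-$ are within $o_p(1)$ of $\bar\lambda_b$, uniformly over regular $b$.

Apply the first inequality in (11) at the first minimizer, and the second inequality at the second. Since $(n/d)B$ is equicontinuous and $w_b=\pi^2B(\bar\lambda_b)/(2\ell_n)$, the claim follows. $\square$

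### Proof of Theorem 3(b)

Write $\lambda=\bar\lambda_b$ and keep $h=\sqrt{d/n}$. Fix $T\ge2$ and a small $\eta'>0$. In this proof, $\ell=\ell_n/(1-3/T^2)$.

Give the statistician a Poisson sample of mean size $n'=n+n^{2/3}$. It contains at least $n$ records with probability tending to one, and its cell counts are independent.

**1. A component of the population.** For $u$ and $u+\lambda$ in $[\kappa,1-\kappa]$, define

$$\theta_{1j}(u)=\frac{(u+\lambda)(1-u-\lambda)}{e_j\,v_j(u,u+\lambda)},\qquad\theta_{0j}=\theta_{1j}-1,$$

$$\Psi_j(u,x)=\big(u+\theta_{0j}(u)x,\ u+\lambda+\theta_{1j}(u)x\big).$$

A cell with means $\Psi_j(u,x)$ has effect $\lambda+x$. For fixed $u$, its four counts form a family as in Lemma 6, with

$$\sigma_j(u)^2=\frac{v_j(u,u+\lambda)}{n'p_j}\asymp h^2.$$

Let $\pi^0_{ju}$ and $\pi^\pm_{ju}$ be the corresponding laws of $x$. Define

$$\zeta_j(du)=\sqrt{2\pi}\,T\sigma_j(u)\,\{\gamma_j(u,u+\lambda)-\eta'\}_+\,du,$$

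a measure of mass $O(h)$.

On the shrinking range of $x$, the map $\Psi_j$ is injective, with Jacobian $1+o(1)$. The image of $\zeta_j(du)\pi^0_{ju}(dx)$ therefore has density at most

$$\{1+o(1)\}\{\gamma_j(u,u+\lambda)-\eta'\}_+$$

at $\Psi_j(u,x)$. By equicontinuity, this is at most $\gamma_j(\Psi_j(u,x))$ for large $n$. So $\gamma_j$ is the sum of this component and a nonnegative remainder.

Let $\Pi^0$ be the population of Assumption 3. Obtain $\Pi^\pm$ by replacing $\pi^0_{ju}$ with $\pi^\pm_{ju}$ in each component.

Let $\mathcal S$ record which cells come from the component, their values $u_j$, and the means of all other cells. Its law is the same under the three priors.

**2. Indistinguishability.** By independence and (8), the squared Hellinger distance between the joint laws of $\mathcal S$ and the counts, under $\Pi^\pm$ and $\Pi^0$, is

$$O\big(dh\,e^{-(1-2/T^2)\ell}\big)=O(e^{-\ell/T^2})\to0.\tag{13}$$

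**3. Reduction to a fixed price.** Under any of the three priors, let

$$\bar D(\lambda')=b(\lambda'-\lambda)+EF_P(\lambda')-EF_P(\lambda).$$

All three laws of $x$ are symmetric. So $-1/2$ is a subgradient of $t\mapsto E(x-t)_+$ at zero under each of them, and $\lambda$ minimizes $\bar D$ on $[0,1]$ under each prior.

The replacement moves mass $O(h)$ by an average distance $O(h)$. Together with (12), this gives

$$\bar D(\lambda')\ge\{c(\lambda'-\lambda)^2-Ch^2\}_+,\qquad\lambda'\in[0,1].$$

Symmetrization and Doob's inequality give

$$\sup_t|G_P(\tau>t)-EG_P(\tau>t)|=O_p(d^{-1/2}).$$

Hence $F_P-EF_P$ has Lipschitz constant $O_p(d^{-1/2})$. It follows that, under each prior,

$$V_b(P)=b\lambda+F_P(\lambda)+O_p(hd^{-1/2}+d^{-1})=b\lambda+F_P(\lambda)+o_p(\rho).$$

The last step uses $hd^{-1/2}=n^{-1/2}$ and $d\gg\sqrt n\log n$.

**4. The shift in value.** The variable $F_P(\lambda)$ is a fixed function of $\mathcal S$ plus

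$$\sum_{j\text{ in the component}}p_j\{\theta_{0j}(u_j)x_j+(x_j)_+\}.$$

This sum has variance $O(h^3/d)=o(\rho^2)$. By (9), its mean under $\Pi^\pm$ exceeds its mean under $\Pi^0$ by

$$t_\pm=\{c_\pm+o(1)\}\sum_jp_j\int\frac{4\pi^2\sigma_j(u)^2}{\ell}\{\gamma_j(u,u+\lambda)-\eta'\}_+\,du.$$

Comparing with Definition 4,

$$t_\pm=8c_\pm w_b\{1-3/T^2+O(\eta')+o(1)\}.$$

Thus there is a function $W$ of $\mathcal S$ such that $V_b=W+o_p(\rho)$ under $\Pi^0$, while $V_b=W+t_\pm+o_p(\rho)$ under $\Pi^\pm$.

**5. Transfer of coverage.** Every law drawn from $\Pi^+$ belongs to $\mathcal M_{d,\epsilon}$. By honesty, the event

$$T^+\ge W+t_+-\eta'w_b$$

has probability at least $1-\alpha-o(1)$ under $\Pi^+$. By (13), the same is true under $\Pi^0$, where $W=V_b+o_p(\rho)$.

Since $8c_+=1/3$, taking $T$ large and $\eta'$ small proves the claim for $T^+$. The same argument with $\Pi^-$ and $8c_-=-2/3$ proves the claim for $T^-$. $\square$

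### Proof of Corollary 1

If $d=O(\sqrt n\log n)$, then $w_b\asymp\rho=O(n^{-1/2})$. Theorems 1 and 3(a) then give honest intervals of length $O_p(n^{-1/2})$.

Otherwise $\sqrt n\,w_b\to\infty$ along a subsequence. The endpoints of an honest interval are honest one-sided bounds. By Theorem 3(b), the length is at least $w_b/2$ with probability at least $1-2\alpha-o(1)$ along that subsequence. $\square$

## References

[S] The source paper: manuscript on the minimax risk of the capacity-indexed oracle-value curve on a discrete covariate alphabet. Proposition 1, Algorithm 1, and Theorems 1–3.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68.

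Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Duffin, R. J. and Schaeffer, A. C. (1937). Some inequalities concerning functions of exponential type. *Bull. Amer. Math. Soc.* 43.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Feng, K., Hong, H. and Nekipelov, D. (2026). Statistical inference of optimal allocations I: regularities and their implications. arXiv:2403.18248.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.

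Koch, B., Chou, W., Bibaut, A. and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Littmann, F. (2006). Entire majorants via Euler–Maclaurin summation. *Trans. Amer. Math. Soc.* 358.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.

Sverdrup, E., Wu, H., Athey, S. and Wager, S. (2025). Qini curves for multi-armed treatment rules. *J. Comput. Graph. Statist.* 34.

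Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Review* 56.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
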